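# Sharp Splitting Thresholds for Consistent Regression Trees From Complex Sample Data

Claude

*Autonomous unpublished manuscript*

Toth and Eltinge proposed a survey-weighted regression tree that makes the greedy split whenever this removes a fraction $p$ of the squared error in a box, and makes a median split otherwise. The case $p=0$ is CART. Their consistency theorem assumes that the resulting boxes shrink and are nearly independent of the sample indicators. This article removes both assumptions and determines which values of $p$ give consistency. Let $\kappa\to0$ be the minimum box size, as a fraction of the sample size $n$, plus the pruning penalty. Suppose that $n\kappa$ outgrows a product of powers of the trimming level and of the logarithm of the population size. We ask that the tree be asymptotically as accurate as every census tree of fixed size, for all populations with uniformly integrable squared responses and all designs with bounded design effect. With one covariate this always holds. With two it holds if and only if $p/\kappa\to\infty$, and with three or more if and only if $p\log(1/\kappa)\to\infty$. No other choice of cut in place of the median lowers these thresholds. Sufficiency follows from an error bound for a single finite population. It also gives $L^2$ consistency under every iid superpopulation with finite variance.

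KEY WORDS: Classification and Regression Trees (CART); Complex sample design; Design consistency; Finite population; Greedy algorithm; Pruning.

## 1. INTRODUCTION

Regression trees are used with survey data because they can find interactions that the analyst did not specify. The usual algorithm, however, examines one variable at a time, and an interaction can be invisible to every single split. A theory for these trees must therefore say how far the greedy step can be trusted.

Toth and Eltinge (2011) gave a design-based theory for a simple compromise. Their algorithm accepts the best split if it lowers the estimated error by a given percentage. Otherwise it splits the least recently used variable at its median. Their theorem has two hypotheses about the output of this algorithm. The boxes must shrink in every coordinate, and conditioning on the partition must barely change the joint inclusion probabilities (their Condition 4). Neither hypothesis is verified, and the percentage plays no role in the theorem. They list pruning, and properties for a single finite population, as open problems. Later work on trees and forests for surveys includes McConville and Toth (2019), Dagdoug, Goga, and Haziza (2023), and Zou, Matabuena, and Kosorok (2025).

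The difficulty is present with independent data as well. Distribution-free theorems usually assume or force shrinking boxes (Gordon and Olshen 1978, 1980; Nobel 1996; Biau and Devroye 2013). Theorems for the greedy rule of Breiman et al. (1984) place structural conditions on the model, such as additivity or a sufficient decrease of impurity (Scornet, Biau, and Vert 2015; Chi et al. 2022; Klusowski and Tian 2024; Xu, Cai, and Tan 2026). Globally optimized trees need no such structure (Xu, Ghosh, and Tan 2026). Failures of greedy splitting are described by Devroye, Györfi, and Lugosi (1996, chap. 20) and, in high dimensions, by Tan, Klusowski, and Balasubramanian (2024). The closest positive result that we know comes from approximation theory. Cohen et al. (2012) proved convergence for noiseless greedy bisection of triangles when a safety split replaces any split that fails to reduce the error by a fixed factor.

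This article gives a necessary and sufficient condition for the algorithm of Toth and Eltinge, with or without pruning, to be design consistent over all sequences of finite populations. Let $d$ be the number of covariates, $p$ the required fractional reduction, $k$ the minimum box size, and $\alpha$ the pruning penalty, and put $\kappa=k/n+\alpha$. Under the moment, design, and rate conditions of Section 3.1, the condition is

$$
d=1,\qquad\text{or}\qquad d=2\ \text{ and }\ p/\kappa\to\infty,\qquad\text{or}\qquad d\ge3\ \text{ and }\ p\log(1/\kappa)\to\infty. \tag{1}
$$

Thus $p$ may be as small as a power of $\log n$ divided by $n$ when there are two covariates and the population size is polynomial in $n$. With three covariates it must be of larger order than $1/\log n$. Nothing is assumed about the regression function, the covariate values, or the fitted partition.

The thresholds come from the cost of distracting the algorithm. Each accepted split uses up a fraction $p$ of the squared error in its box. With three covariates, one of them can absorb all $\log(1/\kappa)$ generations of splits while an interaction of the other two stays hidden. With two covariates, only a bounded number of boxes in a partition can hide a given interaction. The algorithm can be held in those boxes for about $1/p$ splits. This does harm only if the pieces split off are too small to be split again.

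Section 2 defines the algorithm. Section 3 proves a finite population error bound and states the main result. Section 4 constructs the populations that show (1) to be necessary. Section 5 discusses limitations, and the Appendix proves three lemmas.

## 2. RECURSIVE PARTITIONING

The population $U=\{1,\dots,N\}$ carries fixed values $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^d$. A sample $S$ is drawn with indicators $\delta_i$, inclusion probabilities $\pi_i>0$, and integer expected size $n=\sum_i\pi_i$. For a function $f$ on $U$, put

$$
P_Nf=N^{-1}\sum_{i\in U}f_i,\qquad \mu f=N^{-1}\sum_{i\in S}f_i/\pi_i .
$$

A *box* is a product of intervals $(a,b]$, possibly unbounded. We write $\mu[f;B]=\mu(f1_{\{\mathbf x\in B\}})$ and call $\mu(B)=\mu[1;B]$ the *mass* of $B$. Let $\bar y_B=\mu[y;B]/\mu(B)$ and $s(B)=\mu[(y-\bar y_B)^2;B]$.

A *cut* $c=(l,t)$ divides $B$ into the sides $B'=B\cap\{x_l\le t\}$ and $B''=B\setminus B'$. It is *admissible* if each side contains at least $k$ sample units. Its *gain* is

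$$
s(B)-s(B')-s(B'')=\frac{F^2\mu(B)}{\mu(B')\mu(B'')}\ge\frac{4F^2}{\mu(B)},\qquad F=\mu[y-\bar y_B;B']. \tag{2}
$$

Given an integer $k\ge1$ and $p\in[0,1]$, the following steps are applied to $\mathbb R^d$ and then to each box they create.

**Step 1.** If $B$ has at most $2k$ sample units, or has no admissible cut, it is a leaf.

**Step 2.** Find an admissible cut with the largest gain, $\Delta(B)$.

**Step 3.** If $\Delta(B)\ge p\,s(B)$, make this cut. This is a *greedy split*.

**Step 4.** Otherwise, among the variables with an admissible cut, take the one least recently used on the path from the root, with unused variables coming first. Make the admissible cut on it that maximizes the mass of the lighter side. This is a *median split*.

Ties between choices are resolved arbitrarily. This is the algorithm of Toth and Eltinge, with our conventions for weights, tied covariate values, and recency made explicit.

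A *subtree* $T$ is obtained by collapsing internal nodes of the grown tree. It has $|T|$ leaves, and $s(T)$ is the sum of $s(B)$ over them. For $\alpha\ge0$, let $\hat T$ minimize $s(T)+\alpha|T|$ over subtrees. If $\alpha=0$, take the grown tree itself. On each leaf of $\hat T$, the estimator $\hat h$ is the weighted mean of the responses clipped to $[-\gamma,\gamma]$, where $\gamma\ge1$. Set $\hat h=0$ if the sample is empty.

Accuracy is measured by the population error $R(f)=P_N\{y-f(\mathbf x)\}^2$. Let $R_K^*$ be the least error attained by any tree with at most $K$ splits, chosen with knowledge of the whole population. Let $\mathcal G_K$ be the class of functions $g$ with $|g|\le1$ that are constant on the cells of a grid formed by $K$ cuts. It contains every tree with $K$ splits and values in $[-1,1]$.

## 3. COMPLEX SAMPLE DATA

### 3.1 Conditions

One condition is placed on the design.

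**Condition D.** For every $z\in\mathbb R^N$, $\;E(\mu z-P_Nz)^2\le (D/n)P_Nz^2$.

The left side is at most

$$
\Big\{(N\min_i\pi_i)^{-1}+\max_{i\ne j}\Big|\frac{\pi_{ij}}{\pi_i\pi_j}-1\Big|\Big\}P_Nz^2,
$$

where $\pi_{ij}$ are the joint inclusion probabilities. So Conditions 2 and 3 of Toth and Eltinge imply Condition D. It also holds for stratified simple random sampling with any number of strata and weights at most $DN/n$. The design may be informative. Taking $z$ to be the indicator of one unit shows that each sample unit has mass at most $(1+D)/n$.

In asymptotic statements $d$ is fixed, and $n,N,k,p,\alpha,\gamma$ depend on an index $\nu\to\infty$. We assume:

**Rate Condition 1.** $\kappa\to0$ and $\gamma\to\infty$.

**Rate Condition 2.** $\gamma^4(\log N)^{2d}/(n\kappa)\to0$.

*Definition.* The tree is *uniformly design consistent* if

$$
\limsup_{\nu\to\infty}\{E\,R(\hat h)-R_K^*\}\le0
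$$

for every $K$, every sequence of populations with $\lim_{b\to\infty}\sup_\nu P_N(y^21_{\{|y|>b\}})=0$, and every sequence of designs satisfying Condition D with a fixed $D$.

Throughout, $C$ denotes a constant that depends only on $d$ and $D$.

### 3.2 Preliminary Results on Boxes and Cuts

Fix the sample, a function $g\in\mathcal G_K$, and its $K$ cuts. Put

$$
V=\mu y^2,\qquad W=\mu1,\qquad \omega=2(1+D)\kappa,\qquad e(B)=s(B)-\mu[(y-g)^2;B].
$$

Let $e(T)$ be the sum of $e(B)$ over the leaves of $T$. It is the amount by which $T$ fits the sample worse than $g$ does.

For a cut $c$ of $g$, let $\iota_c(B)$ be the mass of its lighter side in $B$. Call $c$ *open* in $B$ if $\iota_c(B)>\omega$. Each side then contains more than $2k$ sample units, so $c$ is admissible and $B$ is not a leaf of the grown tree. A cut that is open in a node is open in all its ancestors. Call $B$ *simple* if all its open cuts, if any, are on the same variable. Set $\Delta(B)=0$ at leaves of the grown tree.

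*Lemma 1.* Let $B$ be a node of the grown tree.

(a) $e(B)\le4\sum_c\{s(B)\iota_c(B)\}^{1/2}$, where the sum is over the cuts of $g$.

(b) If $B$ is simple, then $e(B)\le 2K\{\mu(B)\Delta(B)\}^{1/2}+4\{K\omega s(B)\}^{1/2}$.

Part (b) adapts the gain inequality of Klusowski and Tian (2024). The next lemma is the halving argument for median trees (Devroye, Györfi, and Lugosi 1996, chap. 20), in a form that allows ties and a minimum box size. Define

$$
\phi_l(B)=\min_v\mu(B\cap\{x_l\ne v\}).
$$

As a minimum of additive set functions, it satisfies $\phi_l(B')+\phi_l(B'')\le\phi_l(B)$ at every split. Also $\iota_c(B)\le\phi_l(B)\le\mu(B)$ for any cut $c$ on variable $l$.

*Lemma 2.* Suppose $c=(l,t)$ is open in $B$, and $B$ receives a median split on variable $l$. Then $c$ is open in at most one child $B_1$, and such a child satisfies

$$
\mu(B_1)\phi_l(B_1)\le\tfrac34\,\mu(B)\phi_l(B).
$$

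The last lemma is the classical dyadic argument of Rademacher and Menshov. It holds for all partitions at once, which is why no analog of Condition 4 is needed.

*Lemma 3.* Fix $M$ points $\mathbf x_i\in\mathbb R^d$. Let $\zeta_i$ be random variables with $E(\sum_{i\in A}\zeta_i)^2\le\sum_{i\in A}b_i$ for every index set $A$. There is a random variable $Z$ with $EZ^2\le C(\log2M)^{2d}\sum_ib_i$ such that, for every $m$ and all disjoint boxes $B_1,\dots,B_m$,

$$
\sum_{j=1}^m\Big|\sum_{\mathbf x_i\in B_j}\zeta_i\Big|\le m^{1/2}Z .
$$

The three lemmas are proved in the Appendix.

### 3.3 The Tree Estimator

We begin with a bound for one population and one design. Put $\Lambda=\log(2+1/\kappa)$ if $d=1$, and $\Lambda=\log(2+p/\kappa)$ if $d=2$.

*Theorem 1.* Suppose $P_Ny^2\le1$, $\kappa\le1$, and Condition D holds. For every $K\ge1$ and $g\in\mathcal G_K$,

$$
E\,R(\hat h)\le R(g)+CA+\frac{C\gamma^2(\log2N)^d}{(n\kappa)^{1/2}}+P_N(|y|-\gamma)_+^2, \tag{3}
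$$

where $A=K\kappa^{p/(30d)}$. If $d\le2$, then (3) also holds with $A=K^2\Lambda^{-1/3}$.

*Proof.* We have $EV\le1$ and $EW=1$. Write

$$
R(\hat h)=\mu(y-\hat h)^2+(P_N-\mu)y^2+(P_N-\mu)(\hat h^2-2y\hat h).
$$

The middle term has mean zero. The number of leaves $m=|\hat T|$ satisfies $k(m-1)\le|S|$. Comparison with the root gives $\alpha(m-1)\le V$. Hence $Em\le3/\kappa$.

Apply Lemma 3 to $\zeta_i=(\delta_i/\pi_i-1)z_i/N$ with $b_i=Dz_i^2/(nN)$, first for $z=1$ and then for $z=y$. Since $|\hat h|\le\gamma$, the Cauchy–Schwarz inequality bounds the expected absolute value of the last term by $C\gamma^2(\log 2N)^d(n\kappa)^{-1/2}$.

In each leaf, $\bar y_B-\hat h$ is the weighted mean of the part of $y$ removed by clipping. Jensen's inequality gives

$$
\mu(y-\hat h)^2\le s(\hat T)+\mu(|y|-\gamma)_+^2 .
$$

Also $E\mu(y-g)^2=R(g)$, and $e(\hat T)\le e(T)+\alpha|T|$ for every subtree $T$. It therefore suffices to find a sample-dependent subtree with

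$$
E\{e(T)+\alpha|T|\}\le CA. \tag{4}
$$

*Any number of covariates.* For a cut $c=(l,t)$ of $g$, define

$$
\psi_c(B)=s(B)^{1/2}\mu(B)^{1/4}\phi_l(B)^{1/4}\,1_{\{c\text{ is open in }B\}} .
$$

By Hölder's inequality, the sum of $\psi_c$ over the children of $B$ is at most $\psi_c(B)$. At a greedy split it is at most $(1-p)^{1/2}\psi_c(B)$. At a median split on variable $l$ it is at most $(3/4)^{1/4}\psi_c(B)$, by Lemma 2. Call these two kinds of split *contracting*. Both factors are at most $1-p/15$. If $j(B)$ is the number of contracting splits above $B$, then the sum of $\psi_c(B)(1-p/15)^{-j(B)}$ over the leaves never increases as the tree grows.

Among any $d$ consecutive nodes of a path in which $c$ is open, at least one has a contracting split. Indeed, variable $l$ is eligible in Step 4 at all of them. A median split on another variable makes that variable more recent than $l$, so at most $d-1$ such splits can occur in a row.

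Let $T$ be the grown tree truncated at depth $dL$. A leaf of $T$ in which $c$ is open has depth exactly $dL$, and so has $j(B)\ge L$. The sum of $\psi_c$ over the leaves of $T$ is therefore at most $e^{-pL/15}(VW)^{1/2}$. Since $(s\iota_c)^{1/2}\le\psi_c+(s\omega)^{1/2}$, Lemma 1(a) gives

$$
e(T)+\alpha|T|\le4Ke^{-pL/15}(VW)^{1/2}+4K(V\omega2^{dL})^{1/2}+\alpha2^{dL}.
$$

Take $L=\lfloor\log_2(1/\kappa)/(2d)\rfloor$, so that $2^{dL}\le\kappa^{-1/2}$. Taking expectations proves (4) with $A=K\kappa^{p/(30d)}$.

*Two covariates.* If $p\le\kappa$, then $\Lambda\le\log3$ and the root satisfies (4). Otherwise put $\tau=\kappa/p$, so that $\kappa\le\tau<1$. Call a node *active* if it is not simple and $s(B)>\tau^{1/2}$. The ancestors of an active node are active. Let $T_0$ be the subtree whose internal nodes are the active nodes.

We first count these nodes. A greedy split of an active node lowers $s$ by at least $p\tau^{1/2}$, so there are at most $V/(p\tau^{1/2})$ of them.

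To count the median splits, fix cuts $(1,t_1)$ and $(2,t_2)$ of $g$. Every node in which both are open contains the point $(t_1,t_2)$, so these nodes form a path. Along it, $\mu^2\phi_1\phi_2$ is nonincreasing and lies in $(\omega^4,W^4]$. By Lemma 2, this product is multiplied by at most $3/4$ at each median split before the last node. A nonempty path thus has at most $1+14\log(W/\omega)\le C(W/\omega)^{1/2}$ median splits. Summing over pairs of cuts,

$$
|T_0|\le1+\frac{V}{p\tau^{1/2}}+CK^2(W/\omega)^{1/2},\qquad\text{so}\qquad\kappa E|T_0|\le CK^2\tau^{1/2}. \tag{5}
$$

A leaf of $T_0$ that is not simple contains one of the points $(t_1,t_2)$. There are at most $K^2$ such leaves, and each has $e(B)\le s(B)\le\tau^{1/2}$.

Form $T_j$ by following the grown tree for $j$ further generations below each simple leaf of $T_0$. All nodes added in this way are simple. At any node, $\Delta(B)$ is at most the gain of the split actually made plus $p\,s(B)$. Lemma 1(b) and the Cauchy–Schwarz inequality now give

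$$
e(T_j)\le K^2\tau^{1/2}+2K\big[W\{s(T_j)-s(T_{j+1})+pV\}\big]^{1/2}+4\big(K\omega V2^j|T_0|\big)^{1/2}.
$$

Let $L=1+\lfloor\frac14\log_2(1/\tau)\rfloor$. Some $j<L$ has $s(T_j)-s(T_{j+1})\le V/L$. For this $j$ we have $2^j\le\tau^{-1/4}$, and (5) yields

$$
E\{e(T_j)+\alpha|T_j|\}\le CK^2(\tau^{1/8}+L^{-1/2}+p^{1/2})\le CK^2(\Lambda^{-1/2}+p^{1/2}). \tag{6}
$$

If $p\le\Lambda^{-2/3}$, this proves (4). If $p>\Lambda^{-2/3}$, use the bound for general $d$. Since $\log(1/\kappa)\ge\Lambda-\log3$, it is at most $CK\exp(-\Lambda^{1/3}/60)\le CK\Lambda^{-1/3}$.

*One covariate.* Every node is simple. The preceding argument applies with $T_0$ equal to the root and $\tau=\kappa$. ∎

The superpopulation result follows by averaging.

*Corollary 1.* Let the population be iid from any law $\xi$ with $EY^2<\infty$, and put $h(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$. The design may depend on the population in any way, provided that $n$ is nonrandom and Condition D holds with a fixed $D$. Under the Rate Conditions and (1),

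$$
E\int(\hat h-h)^2\,d\xi\to0 .
$$

*Proof.* Suppose first that $EY^2\le1$. The proof of Theorem 1 uses $P_Ny^2$ only through its expectation. Hence (3) holds after averaging over the population.

Draw an independent second population with empirical measure $P_N'$, and pair its units with those of $U$. Given the unordered pairs, independent fair coins determine which member of each pair is in $U$. Apply Lemma 3 conditionally to the $2N$ points. Take $\zeta_i=\pm z_i/N$ according to membership and $b_i=2z_i^2/N^2$, for $z=1$ and $z=y$. This bounds $(P_N-P_N')(\hat h^2-2y\hat h)$ as before, so

$$
\Big|E\,R(\hat h)-E\int(y-\hat h)^2d\xi\Big|\le C\gamma^2(\log2N)^d(n\kappa)^{-1/2}. \tag{7}
$$

Under (1) we may take $A\to0$. It follows that $\limsup E\int(\hat h-h)^2d\xi\le\int(g-h)^2d\xi$ for every $g\in\mathcal G_K$.

Dividing $y$ by a constant $b\ge1$ amounts to replacing $\gamma$ by $\gamma/b$ and $\alpha$ by $\alpha/b^2$. This preserves (1) and the Rate Conditions. The last inequality therefore holds whenever $EY^2<\infty$, for every step function $g$ on a finite grid. These functions are dense in $L^2$ of the law of $\mathbf X$. ∎

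We can now state the main result.

*Theorem 2.* Under the Rate Conditions, the tree is uniformly design consistent if and only if (1) holds. Condition (1) remains necessary when Step 4 is replaced by any rule that stops or makes an admissible cut.

*Proof.* Assume (1). Take a tree attaining $R_K^*$. Replace its leaf values by the population means of $y$ clipped to $[-b,b]$, and call the result $g$. By Jensen's inequality, $R(g)\le R_K^*+P_N(|y|-b)_+^2$. For large $b$, Theorem 1 applies to $y/b$ and $g/b$, and gives $\limsup\{E\,R(\hat h)-R(g)\}\le0$. Now let $b\to\infty$.

Suppose that (1) fails. If $d=2$, then $p/\kappa$ is bounded along a subsequence, and Proposition 1 below applies. If $d\ge3$, then $p\log(1/\kappa)$ is bounded along a subsequence, on which $p\to0$. Proposition 2(a) and (7) then give random populations for which $R_K^*=0$ almost surely, with $K$ fixed, while $E\,R(\hat h)$ stays away from zero. For each $\nu$, choose a realization whose design expectation of $R(\hat h)$ is at least the average. Neither (7) nor the two propositions use the form of Step 4. ∎

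## 4. EXAMPLES: HIDDEN INTERACTIONS

Both examples hide a checkerboard behind a pattern that attracts the greedy step. That idea appears in Devroye, Györfi, and Lugosi (1996, chap. 20). Here the attracting pattern is placed in the distribution of the covariates. It is scaled to pass the test in Step 3 until the boxes are too small to recover.

We use the following count. Suppose $|y|\le1$, and let $B$ be a node with $j$ sample units and $\mu(B)\le j/n$. If $\hat T$ has $m_B$ splits inside $B$, then $km_B\le j$. Optimality of $\hat T$ gives $\alpha m_B\le s(B)\le j/n$. Hence

$$
m_B\le2j/(n\kappa). \tag{8}
$$

### 4.1 Two Covariates

*Proposition 1.* Let $d=2$. Assume the Rate Conditions, and suppose $p\le M\kappa$ for a constant $M\ge1$. There are populations with $|y|\le1$, stratified designs satisfying Condition D with $D=2$, and a fixed $K$ such that $R_K^*\to0$, while $R(\hat h)\ge1/25$ for every sample when $\nu$ is large.

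*Proof.* Put $Q=\lceil84M\rceil$. Let $n_0$ be the least multiple of $4Q$ that is at least $20Mn\kappa$. For large $\nu$ we have $k\le n_0\le21Mn\kappa$. Let

$$
J=\lfloor n/(4n_0)\rfloor\to\infty,\qquad \beta_j=1-(J-j)/J^2,\qquad q=\lfloor N/n\rfloor .
$$

For $1\le j\le J$ and $1\le r\le2Q$, place $n_0\{2+(-1)^{j+r}\}/(4Q)$ strata at each of the points $(\pm j,r)$. Each stratum consists of $q$ units with response $\pm\beta_j(-1)^r$, and one unit is drawn from it. All remaining units form one stratum at $(0,1)$ with $y=0$. It receives the rest of the sample, which is at least $n/2$ units.

All weights are at most $2N/n$, so Condition D holds with $D=2$. Units within a stratum are identical, so $\mu=P_N$ on functions of $(y,\mathbf x)$. The function $\operatorname{sign}(x_1)(-1)^{x_2}$ is given by a tree of fixed size and has error at most $J^{-2}$.

Call the set $\{x_1=j\}$, $j\ne0$, column $j$. Each column has mass $\theta=n_0q/N$, which lies between $n_0/(2n)$ and $n_0/n$. The total $\mu[y;\cdot]$ of column $\pm j$ is $\pm(-1)^j\beta_j\theta/2$. Moving from either end toward the center, these totals alternate in sign and strictly decrease in size.

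Consider a node $B=\{-a\le x_1\le b\}$ with $|a-b|\le1$ and $a,b\ge20$. We claim that it receives a greedy split removing a column with the largest $|j|$. By symmetry assume $a\ge b$, and put $\sigma=\beta_a\theta/2$. A cut whose sides have totals $t',t''$ has gain

$$
\frac{t'^2}{\mu(B')}+\frac{t''^2}{\mu(B'')}-\frac{(t'+t'')^2}{\mu(B)} .
$$

For a cut on $x_1$, each side has mass at least $\theta$. The total of the side without the center is an alternating sum with decreasing terms. It has the sign of its outermost column and size at most $\sigma$.

If $a=b$, then $t'+t''=0$ and the gain is $t'^2\mu(B)/\{\mu(B')\mu(B'')\}$. This is largest exactly at the two end cuts, where it is at least $\sigma^2/\theta$.

If $a=b+1$, then the total of $B$ equals that of column $-a$, and both end columns have its sign. Hence $|t'|+|t''|=\sigma$. The first two terms of the gain sum to at most $\sigma^2/\theta$, with equality only when column $-a$ is cut off. That cut has gain at least $\sigma^2/(2\theta)$.

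In both cases, for large $\nu$ the best gain on $x_1$ is at least $\theta/10\ge M\kappa\ge p\,s(B)$. The cut is admissible because $n_0\ge k$.

For a cut on $x_2$, the totals of columns $j$ and $-j$ cancel on each side. The gain is zero if $a=b$. Otherwise let $\theta'$ be the mass of column $-a$ on one side. That side has total at most $\theta'$ in size, and mass at least $2b\theta'/3$. The gain is therefore at most $3\theta/(2b)<\theta/10$. This proves the claim.

By induction, all but at most 40 columns are nodes of the grown tree. By (8), $\hat h$ has at most $42M\le Q/2$ jumps on each of them. So on each it is constant across at least $Q/2$ of the pairs of rows $\{2i-1,2i\}$. Such a pair contributes at least $2\beta_j^2\theta/(4Q)\ge\theta/(3Q)$ to the error. Thus

$$
R(\hat h)\ge(2J-40)\theta/6\ge1/24-o(1).\qquad∎
$$

### 4.2 Three or More Covariates

Let $g(\mathbf x)=\operatorname{sign}(x_1-\frac12)(-1)^{\lceil128x_2\rceil}$. For a function $u$ with $|u|\le1/2$, let $\xi_u$ be the law under which

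$$
\mathbf X\text{ has density }1+u(x_3)g(\mathbf x)\text{ on }[0,1]^d,\qquad Y=g(\mathbf X).
$$

The response is a fixed tree without noise, and the density lies between $1/2$ and $3/2$.

*Proposition 2.* Let $d\ge3$ and assume the Rate Conditions. Draw a simple random sample from a population that is iid from $\xi_u$.

(a) If $p\le10^{-8}$, there are functions $u=u_\nu$ such that $\int(\hat h-g)^2d\xi_u\ge C^{-1}\kappa^{Cp}$ with probability tending to one.

(b) If $\liminf p\log(1/\kappa)=0$, there is one fixed $u$ such that, along a subsequence, $\int(\hat h-g)^2d\xi_u\ge1/5$ with probability tending to one. For CART, where $p=0$, this holds along the whole sequence, with a $u$ that does not depend on $k$, $\alpha$, or $\gamma$.

*Proof.* Put $H=1+\lceil\log_2(1/\kappa)\rceil=O(\log n)$ and $\epsilon=(\log n)/n$. Suppose that numbers $0\le a_\ell\le1/100$ are square summable and satisfy

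$$
\min_{\ell\le H}a_\ell^2\ge2^{12}p,\qquad \min_{\ell\le H}a_\ell^2\,\kappa/\epsilon\to\infty . \tag{9}
$$

They are chosen at the end of the proof.

On $[0,1)$ define

$$
\chi_\ell(x)=(-1)^{\lfloor2^{\ell-1}x\rfloor+\lfloor2^\ell x\rfloor},\qquad w_\ell=\sum_{j\le\ell}a_j\chi_j .
$$

The $\chi_\ell$ are independent random signs, and they form the Gray code of $x$. That is, adjacent dyadic intervals of length $2^{-\ell}$ differ in exactly one of $\chi_1,\dots,\chi_\ell$. Let $u$ be the limit of the martingale $w_\ell$, stopped when its size first exceeds $1/4$. Then $|u|\le1/2$. Put $G=\{x:\sup_\ell|w_\ell(x)|\le1/20\}$, and write $|G|$ for its length. We show that, with probability tending to one,

$$
\int(\hat h-g)^2d\xi_u\ge|G|/4. \tag{10}
$$

The sample is iid, and $\mu$ is its empirical measure. Apply the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi 2005, thm. 5.1) to the sets $B\cap\{Y=\pm1\}$. With probability tending to one,

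$$
|\mu[z;B]-\xi_u[z;B]|\le C\big[\{\epsilon\min(\mu(B),\xi_u(B))\}^{1/2}+\epsilon\big] \tag{11}
$$

for all boxes $B$, for $z=1$, and for all $z=y-b$ with $|b|\le1$. We work on this event, with $\nu$ large.

Let $B=\{x_3\in I\}$ be a node, where $I\subset[0,1]$ meets $G$ and $|I|\ge8\kappa$. Since $X_3$ is uniform, $s(B)\le\mu(B)\le2|I|$. We claim that $B$ receives a greedy split on $x_3$.

The function $g$ integrates to zero in $x_1$ and also in $x_2$. So both sides of a cut on any variable other than $x_3$ have the same $\xi_u$-mean response $b$. The gain of such a cut is at most

$$
\mu[y-b;B']^2/\mu(B')+\mu[y-b;B'']^2/\mu(B'') .
$$

A term is at most $C\epsilon$ by (11) if its side has mass at least $\epsilon$, and at most $4\epsilon$ otherwise. These cuts therefore gain at most $C\epsilon$.

The middle half of $I$ contains a dyadic interval $J$ with $|I|/8<|J|\le|I|/4$. Its length is $2^{1-\ell}$ for some $\ell\le H$. It is within eight intervals of that length from a point of $G$. The Gray code property gives $|w_j|\le1/20+16/100<1/4$ on $J$ for all $j<\ell$. The martingale has thus not stopped there, and the integrals of $u$ over the two halves of $J$ differ by $a_\ell|J|$.

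Let $F(t)=\mu[y-\bar y_B;B\cap\{x_3\le t\}]$. Since $E(Y\mid X_3)=u(X_3)$, (9) and (11) show that the second difference of $F$ at the endpoints and midpoint of $J$ has size at least $a_\ell|J|/2$. At one of these three points, $|F|\ge a_\ell|I|/64$. By (2), the cut there gains at least

$$
2^{-11}a_\ell^2|I|\ge p\,s(B),
$$

and this is of larger order than $\epsilon$. Each side has length at least $2\kappa$, and hence more than $k$ sample units. The claim follows.

Consequently the path of any point with $x_3\in G$ is split only on $x_3$ until it reaches a slab of width less than $8\kappa$. By (11), that slab has at most $16n\kappa$ sample units. By (8), $\hat T$ has at most 32 splits inside it.

Fix all coordinates but $x_2$, with $x_3\in G$. Then $\hat h$ is constant on at least 32 of the intervals $((i-1)/64,i/64]$, $1\le i\le64$. On each of these the average of $(\hat h-g)^2$ is at least 1. The density is at least $1/2$, so (10) follows.

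For (a), put $b_0=\lfloor(p+1/H)^{-1/2}/1280\rfloor$, which is at least 5 for large $\nu$. Take $a_\ell=1/(20b_0)$ for $\ell\le H$, and $a_\ell=0$ otherwise. Then $a_\ell^2\ge2^{12}(p+1/H)$ for $\ell\le H$, and Rate Condition 2 gives (9). For a simple random walk $S_\ell$, the process $\cos\{\pi S_\ell/(2b_0)\}/\cos^\ell\{\pi/(2b_0)\}$ is a martingale that vanishes when $|S_\ell|=b_0$. Optional stopping gives

$$
|G|\ge\cos^H\{\pi/(2b_0)\}\ge e^{-C(pH+1)},
$$

which proves (a).

For (b), choose a subsequence along which $\sum_\nu p_\nu H_\nu$ is so small that the numbers

$$
a_\ell^2=(200\ell)^{-2}+2^{12}\sum_\nu p_\nu1_{\{\ell\le H_\nu\}}
$$

sum to at most $10^{-4}$. Rate Condition 2 again gives (9) along it. Kolmogorov's inequality gives $|G|\ge0.96$. If $p=0$, the second term is absent and no subsequence is needed. ∎

## 5. DISCUSSION

Under the conditions of Section 3.1, the algorithm of Toth and Eltinge is consistent for every fixed $p>0$, and remains so after cost-complexity pruning. The proof does not require shrinking boxes. It uses only that, within every $d$ generations, either the squared error falls or the mass straddling a relevant cut does. The first bound in Theorem 1 does not even require the accepted cut to be the best one. It therefore applies when Step 2 searches a random subset of the variables and, by convexity, to averages of such trees.

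For $d\ge3$ and small $p$, Theorem 1 and Proposition 2(a) give powers of $\kappa$ whose exponents are both of order $p$. No attempt was made to optimize their constants, and the rate $\Lambda^{-1/3}$ for $d\le2$ is not claimed to be sharp.

Several limits should be noted.

- The results concern integrated error, whereas Toth and Eltinge state their result at a point. Rate Condition 2 allows much smaller boxes than they do, but excludes their fastest trimming sequences.
- The equivalence in Theorem 2 is for consistency over all sequences of finite populations. For a fixed superpopulation and $d\ge3$, Corollary 1 and Proposition 2(b) leave open the case in which $p\log(1/\kappa)$ has a finite positive lower limit.
- For $d=2$, the example changes with $\nu$ and uses a finely stratified design, which is a census when $N=n$. We do not know whether a fixed bivariate superpopulation under simple random sampling needs any positive threshold.

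## APPENDIX: PROOFS OF THE LEMMAS

### Proof of Lemma 1

The identity $(y-\bar y_B)^2-(y-g)^2=2(y-\bar y_B)(g-\bar y_B)-(g-\bar y_B)^2$ gives $e(B)\le2\mu[(y-\bar y_B)g;B]$. Suppose $|\tilde g|\le1$, and $\tilde g=g$ on $B$ outside a set of mass $\eta$. Then

$$
e(B)\le2\mu[(y-\bar y_B)\tilde g;B]+4\{s(B)\eta\}^{1/2}.
$$

For (a), remove the lighter side of every cut of $g$. On what remains, $g$ is constant. Take $\tilde g$ constant, so that the first term vanishes and $\eta\le\sum_c\iota_c(B)$.

For (b), remove the lighter side of every cut that is not open, so that $\eta\le K\omega$. On what remains, $g$ is determined by the open cuts. We may take $\tilde g$ to be a step function of one variable, with at most $K$ jumps, each of size at most 2 and located at an open cut. Open cuts are admissible, so by (2) each has $|F|\le\frac12\{\mu(B)\Delta(B)\}^{1/2}$. The first term is then at most $2K\{\mu(B)\Delta(B)\}^{1/2}$. ∎

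### Proof of Lemma 2

The median cut is parallel to $c$, so $c$ is open in at most one child. Suppose it is the right child $B_1$; the other case is symmetric. Since $\phi_l(B_1)\le\phi_l(B)$, we are done if $\mu(B_1)\le\frac34\mu(B)$.

Otherwise the left child has mass $a<\mu(B)/4$. Let $v\le t$ be the smallest sample value of $x_l$ in $B_1$. The cut $(l,v)$ is admissible in $B$, because its left side contains the left child and its right side contains the right side of $c$. Its left side has mass greater than $a$. By the choice made in Step 4, its right side has mass $b\le a$.

The value $v$ thus carries mass $\mu(B)-a-b>\mu(B)/2$. Hence $\phi_l(B)=a+b$, while $\phi_l(B_1)\le b\le\phi_l(B)/2$. ∎

### Proof of Lemma 3

Rank the points in each coordinate, breaking ties arbitrarily, and let $J=1+\lceil\log_2M\rceil$. The points of a box are those whose ranks lie in a product of integer intervals. Each interval is a disjoint union of at most $2J$ dyadic intervals. The points of $m$ disjoint boxes therefore divide into at most $m(2J)^d$ disjoint nonempty sets, each defined by a product of dyadic intervals of ranks.

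Let $Z^2=(2J)^d\sum_A(\sum_{i\in A}\zeta_i)^2$, where $A$ runs over all such products. The Cauchy–Schwarz inequality gives the stated bound. Each point lies in $J^d$ products, so $EZ^2\le(2J^2)^d\sum_ib_i$. ∎
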